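\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=2.2cm,top=2.6cm,bottom=3cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ball}{\mathbb B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{rem}[definition]{Remark}

\begin{document}

\title{The optimal linear rate under metric subregularity\\ in an arbitrary Banach space}
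\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arag\'on Artacho and Geoffroy~\cite{AG} proved that, in any Banach space, metric subregularity of a convex subdifferential amounts to quadratic growth, with a view to the linear convergence of the proximal point algorithm. We determine the best linear rate that any proximal method can draw from this property. Let $X$ be infinite dimensional, let $q\in[2,\infty]$ be the infimum of the power types of its uniformly convex renormings, and let $Q$ be the product of the subregularity constant and the regularization parameter. Then accuracy $\alpha$ requires at least $c\,Q^{q/(q+2)}\log(1/\alpha)$ proximal steps, where $c$ is an absolute constant, even for randomized and parallel methods. The bound is sharp up to a constant factor when the infimum is attained or infinite, and up to a factor $Q^{o(1)}$ otherwise. The proof rests on a new characterization of $q$, which plays for martingale cotype the role that the Maurey--Pisier theorem plays for Rademacher type. As a consequence, we also obtain the exponents of the oracle complexity of Lipschitz and of smooth convex minimization in every infinite dimensional Banach space.
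\end{abstract}

\noindent{\bf Keywords:} Metric subregularity, quadratic growth, proximal point algorithm, oracle complexity, uniform convexity, martingale cotype\\

\noindent{\bf AMS 2020 Subject Classification:} 49J53, 90C25, 90C60, 46B20.

\section{Introduction and preliminaries}\label{sec:intro}

In~\cite{AG} Arag\'on Artacho and Geoffroy showed that the subdifferential of a lower semicontinuous convex function on a Banach space is metrically subregular exactly when the function grows quadratically. One of their principal motivations was the proximal point algorithm~\cite{R76}, which converges linearly under this assumption (see~\cite{Lev} for Hilbert spaces). Their characterization holds with the same constants in all Banach spaces, and so does the resulting rate: if $\kappa$ is the subregularity constant and $\lambda$ the regularization parameter, the error is halved in $O(Q)$ steps, where $Q=\lambda\kappa$. In a Hilbert space, however, $O(\sqrt Q)$ steps are enough if one restarts G\"uler's accelerated method~\cite{Gul}. This raises the question of how fast a convergence metric subregularity can produce in a given Banach space.

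Upper bounds are well understood. Since the work of Nemirovski, Yudin and Nesterov~\cite{NY,NN} it has been known that a uniformly convex norm of power type $r$ gives rise to methods whose rates depend on $r$; see also~\cite{AGJ}, \cite{CGM} for non-Euclidean proximal methods, and~\cite{JTZ,Log} for recent work involving quadratic growth in Euclidean and $\ell_p$ geometries. Matching lower bounds are known for particular spaces: for first-order methods in $\ell_p$ and in the Schatten classes~\cite{NY,GN,DG}, and for proximal methods in Hilbert spaces~\cite{WS}. These arguments, like the general bound of Sridharan~\cite{Sri}, use functionals to which independent signs can be attached. In an arbitrary space $X$ they lead, through the Maurey--Pisier theorem~\cite{MP}, to the exponent conjugate to the supremal Rademacher type of $X^*$. That exponent can be smaller than the best power type of convexity, even in superreflexive spaces (see~\cite[Ch.~12]{P16}); for the dual of James's space~\cite{Jam} the two are $2$ and $\infty$. Srebro, Sridharan and Tewari~\cite{SST} proved that uniform convexity does govern \emph{online} optimization. But there the function may change at every step, whereas a lower bound for minimization has to keep all its answers consistent with a single function.

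We close this gap. If $q$ is the infimum of the power types of convexity available on an infinite dimensional space $X$, the optimal number of proximal steps for each halving of the error is
$$Q^{\frac{q}{q+2}+o(1)},$$
and the lower bound holds without the $o(1)$ and with an absolute constant (Theorem~\ref{th:main}). The lower bound is the contribution of this paper; the upper bounds follow known lines and are proved for completeness. The idea is that a long martingale in $X^*$ can have a large norm, although its value at any point chosen beforehand is only of square-root size. Long blocks of martingale increments are therefore invisible to the earlier queries of an algorithm, and they can replace the coordinate functionals of $\ell_q$.

In what follows $X$ is an infinite dimensional real Banach space, and $\ball$, $\ball^*$ are the closed unit balls of $X$ and $X^*$. We write $\Gamma(X)$ for the set of proper lower semicontinuous convex functions $f:X\to\R\cup\{\infty\}$, $\partial f$ for the convex subdifferential, $S_f=(\partial f)^{-1}(0)$ for the set of minimizers, $d(x,C)$ for the distance from $x$ to $C$, and $t_+=\max\{t,0\}$.

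\begin{definition}
Let $2\le r<\infty$. A norm $|\cdot|$ is \emph{$r$-convex} if there is $c>0$ such that $|(x+y)/2|\le 1-c|x-y|^r$ whenever $|x|,|y|\le1$. The \emph{convexity index} $q(X)$ is the infimum of the numbers $r$ for which $X$ has an equivalent $r$-convex norm, and $q(X)=\infty$ if there is none.
\end{definition}

By the theorems of Enflo~\cite{Enf} and Pisier~\cite{P75}, $q(X)$ is finite if and only if $X$ is superreflexive, and it is the infimum of the martingale cotypes of $X$. When $q=\infty$ we read $1/q=0$ and $q/(q+2)=1$.

\begin{definition}
For $\kappa,R>0$, the class $\cF(\kappa,R)$ consists of the functions $f\in\Gamma(X)$ such that $d(0,S_f)\le R$ and $\partial f$ is \emph{globally metrically subregular} for $0$ with constant $\kappa$, that is,
\begin{equation}\label{subreg}
d(x,S_f)\le\kappa\, d(0,\partial f(x))\quad\text{for all }x\in X.
\end{equation}
\end{definition}

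We shall use the following consequence of Ekeland's principle~\cite{Eke} and the sum rule: if $\varphi\in\Gamma(X)$ and $\varphi(z)\le\inf\varphi+st$ with $s,t>0$, then there is $y$ with
\begin{equation}\label{ekeland}
\|y-z\|\le s,\qquad\varphi(y)\le\varphi(z),\qquad d(0,\partial\varphi(y))\le t.
\end{equation}
It gives the global form of~\cite[Th.~2.1]{AG}: every $f\in\cF(\kappa,R)$ satisfies
\begin{equation}\label{growth}
f(z)\ge\min f+\frac1{4\kappa}d^2(z,S_f)\quad\text{for all }z\in X.
\end{equation}
Indeed, if~\eqref{growth} failed at $z$, we could apply~\eqref{ekeland} with $s=d(z,S_f)/2$ and some $t<s/\kappa$, and obtain $s\le d(y,S_f)\le\kappa t<s$.

A proximal step from $x$ with parameter $\lambda>0$ minimizes $\varphi=f+\frac\lambda2\|\cdot-x\|^2$. It produces $y$ and $y^*\in\partial f(y)$ with $\la y^*,x-y\ra=\lambda\|x-y\|^2=\|y^*\|^2/\lambda$. The minimum need not be attained in a nonreflexive space, so we allow a relative error.

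\begin{definition}
A \emph{proximal triple} for $f$ at $x$ is a triple $(y,f(y),y^*)$ with $y^*\in\partial f(y)$ and
\begin{equation}\label{triple}
\max\big\{\lambda\|x-y\|^2,\ \|y^*\|^2/\lambda\big\}\le2\la y^*,x-y\ra .
\end{equation}
\end{definition}

Such triples exist whenever $f\in\Gamma(X)$ has a minimizer. If $x\in S_f$, take $y=x$ and $y^*=0$. Otherwise $\inf\varphi<a<f(x)$ for some $a$, and the closed set $\{\varphi\le a\}$ has positive distance from $x$. By~\eqref{ekeland} and the sum rule, this set contains a point $y$ for which some $y^*\in\partial f(y)$ is within $\lambda\|x-y\|/5$ of a subgradient of $\frac\lambda2\|\cdot\|^2$ at $x-y$. This implies~\eqref{triple}.

\begin{definition}\label{def:complexity}
A \emph{proximal method} with $N$ steps chooses points $x_1,\dots,x_N$ in turn, receives a proximal triple at each of them, and outputs a point $x_{N+1}$. Each point is an arbitrary function of the triples received before it. We denote by $N_X(Q,\alpha)$ the least $N$ for which some proximal method guarantees
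$$f(x_{N+1})-\min f\le\alpha R^2/\kappa$$
for all $f\in\cF(\kappa,R)$, whichever triples it receives. Here $Q=\lambda\kappa$.
\end{definition}

Replacing $f$ by $af(\cdot/b)$ shows that this number depends on $\lambda,\kappa,R$ only through $Q$. The parameter $\lambda$ has to be prescribed, since one step with a very small $\lambda$ would solve the problem.

The paper is arranged as follows. In Section~\ref{sec:index} we characterize the convexity index by means of random sequences of functionals. Section~\ref{sec:rate} contains the bounds on $N_X(Q,\alpha)$. In Section~\ref{sec:cons} we draw consequences for the proximal point algorithm and for first-order methods.

\section{Characterization of the convexity index}\label{sec:index}

All random variables in this section are defined on finite probability spaces. Let $\Sigma_n=\{\theta\in[0,1]^n\mid\sum_i\theta_i=1\}$. The \emph{margin} of $g_1,\dots,g_n\in X^*$ is
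$$\mu(g_1,\dots,g_n)=\min_{\theta\in\Sigma_n}\Big\|\sum_{i=1}^n\theta_ig_i\Big\|.$$
The separation theorem in $\R^n$, applied to $[\eps,\infty)^n$ and the image of $\ball$ under $(g_1,\dots,g_n)$, shows that
\begin{equation}\label{witness}
\mu(g_1,\dots,g_n)>\eps\quad\Longrightarrow\quad\text{there is }z\in\ball\text{ with }\la g_i,z\ra\ge\eps\text{ for all }i.
\end{equation}

\begin{definition}
A random sequence $(g_1,\dots,g_n)$ in $\ball^*$ is \emph{$\delta$-unpredictable} if
$$\E\,\big|\la g_i,\xi(g_1,\dots,g_{i-1})\ra\big|\le\delta$$
for every $i$ and every function $\xi:(X^*)^{i-1}\to\ball$ (a constant when $i=1$). We denote by $e_n=e_n(X)$ the supremum of the numbers $\eps\ge0$ such that, for every $\delta>0$, there is a $\delta$-unpredictable sequence of length $n$ whose margin is at least $\eps$ with probability one.
\end{definition}

For instance, $n$ coordinate functionals of $\ell_q$ drawn at random from large disjoint sets are unpredictable and have margin $n^{-1/q}$. The next theorem says that every space of convexity index $q$ does as well, although its dual need not contain the corresponding spaces $\ell_{q/(q-1)}^n$ uniformly.

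\begin{theorem}\label{th:index}
For every infinite dimensional Banach space $X$ and every $n\ge1$,
$$e_n(X)\ge n^{-1/q(X)}.$$
\end{theorem}

\begin{proof}
We begin with three observations about a $\delta$-unpredictable sequence $(g_1,\dots,g_n)$.
\begin{itemize}
\item[(a)] Conditioned on an event of probability $p>0$, it is $(\delta/p)$-unpredictable.
\item[(b)] Let $I_1<I_2<\dots$ be fixed successive sets of indices and let $h_j$ be a convex combination of $(g_i)_{i\in I_j}$ with fixed coefficients. Then $(h_j)$ is $\delta$-unpredictable. This applies to subsequences, so $e_n$ is nonincreasing in $n$.
\item[(c)] If $a>e_n$, there is $K$, depending only on $X$, $n$ and $a$, such that $\Prob(\mu(g_1,\dots,g_n)\ge a)\le K\delta$.
\end{itemize}
The first two are immediate from the definition. For the third, there is $\delta_0>0$ such that no $\delta_0$-unpredictable sequence of length $n$ has margin at least $a$ with probability one; by (a) we can take $K=1/\delta_0$.

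\medskip\noindent{\bf Step 1: $e_n\ge n^{-1/2}$.}
Let $0<\eta<1$ and $m\ge1$. By Dvoretzky's theorem~\cite{Dvo} there are $w_1,\dots,w_{mn}\in X^*$ such that $(1-\eta)\|t\|_2\le\|\sum_jt_jw_j\|\le\|t\|_2$ for all $t\in\R^{mn}$. Split them into $n$ groups of size $m$ and draw $g_i$ uniformly from the $i$th group, independently. The margin is at least $(1-\eta)n^{-1/2}$. Since $\sum_j\la w_j,x\ra^2\le1$ for $x\in\ball$, the sequence is $m^{-1/2}$-unpredictable.

\medskip\noindent{\bf Step 2: $e_{mn}\le e_me_n$.}
Let $0<\eps<e_{mn}$ and $e_n<a'<a$. Choose a finite set $A\subset\Sigma_n$ which is $(a-a')$-dense for the $\ell_1$ norm. Take a $\delta$-unpredictable sequence of length $mn$ with margin at least $\eps$ and cut it into $m$ consecutive blocks of length $n$. If $\delta$ is small, (b) and (c) show that, with probability at least $1/2$, all the blocks have margin less than $a'$. In that case each block has a convex combination of norm at most $a$ with coefficient vector in $A$. Hence there are fixed $\theta^1,\dots,\theta^m\in A$ such that, on an event of probability at least $|A|^{-m}/2$, the corresponding combinations $h_1,\dots,h_m$ all have norm at most $a$. Conditioned on this event, $(h_j/a)$ is a $(2|A|^m\delta/a)$-unpredictable sequence in $\ball^*$ with margin at least $\eps/a$. As $\delta$ is arbitrarily small, $e_m\ge\eps/a$, which proves the claim.

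\medskip
Step~1 settles the case $n=1$. Fix $n\ge2$ and write $e_n=n^{-\gamma}$, so that $0\le\gamma\le1/2$. We must show that $\gamma\le1/q(X)$, and we may assume $\gamma>0$. By Step~2 and monotonicity,
\begin{equation}\label{decay}
e_j<Cj^{-\gamma}\quad\text{for all }j\ge1,\qquad\text{where }C=2n^\gamma.
\end{equation}
Fix $0<\beta<\gamma$. Let $a_m$ be the supremum of $\E\|M_m\|$ over all martingales $0=M_0,M_1,\dots,M_m$ in $X^*$ with increments in $\ball^*$. Then $1\le a_m\le m$, and $a_m$ is nondecreasing.

\medskip\noindent{\bf Step 3: $a_m\le C_1m^{1-\beta}$ for some $C_1$ and all $m$.}
First, every such martingale satisfies
\begin{equation}\label{tail}
\Prob(\|M_m\|>3ka_m)\le2^{-k}\quad\text{for }k=1,2,\dots
\end{equation}
Indeed, let $\tau_0=0$ and let $\tau_{j+1}$ be the first $t>\tau_j$ with $\|M_t-M_{\tau_j}\|\ge2a_m$, or $\infty$ if there is none. Given the past up to a finite $\tau_j$, the continuation is a martingale with at most $m$ increments, so Doob's maximal inequality shows that $\tau_{j+1}$ is finite with conditional probability at most $1/2$. In that case $\|M_{\tau_{j+1}}-M_{\tau_j}\|\le2a_m+1\le3a_m$. Thus $\|M_m\|>3ka_m$ forces $\tau_k<\infty$, and~\eqref{tail} follows.

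Now let $\ell\ge2$ and $k=\lceil\log_2\ell\rceil$. Consider a martingale $M$ as above with $m\ell$ increments, and put $G_i=M_{im}-M_{(i-1)m}$ for $1\le i\le\ell$. Define
$$g_i=\frac{G_i}{3ka_m}\quad\text{if }\|G_i\|\le3ka_m,\qquad g_i=0\quad\text{otherwise}.$$
Integrating the tail estimate~\eqref{tail}, we get
\begin{equation}\label{trunc}
\sum_{i=1}^\ell\E\|G_i-3ka_mg_i\|\le\ell\,(3k+6)2^{-k}a_m\le(3k+6)a_m.
\end{equation}
If $\xi\in\ball$ is a function of $g_1,\dots,g_{i-1}$, it is determined at time $(i-1)m$. Hence $\la G_i,\xi\ra$ is a sum of $m$ real martingale differences bounded by $1$, and $\E|\la G_i,\xi\ra|\le\sqrt m$. Therefore $(g_1,\dots,g_\ell)$ is $\delta$-unpredictable with $\delta=\sqrt m/(3ka_m)$.

Apply (b), (c) and~\eqref{decay} to each subsequence. There is $K$, independent of $m$ and $M$, such that outside an event of probability at most $K\delta$,
\begin{equation}\label{allsub}
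\mu\big((g_i)_{i\in I}\big)<C|I|^{-\gamma}\quad\text{for all nonempty }I\subset\{1,\dots,\ell\}.
\end{equation}
For $z\in\ball$, the $j$th largest of the numbers $\la g_i,z\ra$ is a lower bound for the margin of a subsequence of length $j$. So~\eqref{allsub} implies $\|\sum_ig_i\|\le C\sum_{j\le\ell}j^{-\gamma}\le2C\ell^{1-\gamma}$. It follows that $\E\|\sum_ig_i\|\le2C\ell^{1-\gamma}+K\ell\delta$. Together with~\eqref{trunc}, this gives
$$a_{m\ell}\le\big(6Ck\ell^{1-\gamma}+3k+6\big)a_m+K\ell\sqrt m\quad\text{for all }m.$$
Fix $\ell$ so large that the factor in parentheses is at most $\ell^{1-\beta}/2$. Since $1-\beta\ge1/2$, the numbers $t_j=a_{\ell^j}/\ell^{j(1-\beta)}$ satisfy $t_{j+1}\le t_j/2+K\ell$. They are therefore bounded, and the claim follows from the monotonicity of $a_m$.

\medskip\noindent{\bf Step 4: $X$ has an equivalent $r$-convex norm for every $r>1/\beta$.}
This step is essentially due to Pisier~\cite{P75}. By a \emph{walk} from $x\in\ball$ we mean a finite martingale in $\ball$ of the form $Z_0=x$, $Z_t=Z_{t-1}+\sigma_tv_t$ for $1\le t\le T$, where the $\sigma_t$ are independent uniform signs and $v_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. Note that $\|v_t\|\le1$. For $0<s\le1$, let $\nu_s$ be the number of times $t$ with $\|v_t\|>s$.

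At the first $m$ of these times (or at all of them, if there are fewer) put $d_t=\sigma_tv_t^*$, where $v_t^*$ is a unit functional norming $v_t$, chosen as a function of $v_t$. At all other times put $d_t=0$. Sampling the partial sums of $(d_t)$ at these $m$ stopping times, with the missing ones replaced by $T$, we see that $\E\|\sum_td_t\|\le a_m$. Hence
$$sm\,\Prob(\nu_s\ge m)\le\E\sum_t\la d_t,\sigma_tv_t\ra=\E\Big\la\sum_td_t,Z_T\Big\ra\le C_1m^{1-\beta}.$$
For $m=\lceil(2C_1/s)^{1/\beta}\rceil$ we obtain $\Prob(\nu_s\ge m)\le1/2$. The continuation of a walk after a stopping time is, conditionally, a walk. So $\Prob(\nu_s\ge jm)\le2^{-j}$ and $\E\nu_s\le2m$. Since $r>1/\beta$, it follows that
$$\E\sum_t\|v_t\|^r=\int_0^1rs^{r-1}\,\E\nu_s\,ds$$
is bounded uniformly over all walks. Let $u(x)$ be its supremum over the walks from $x$. The function $u$ is even and bounded on $\ball$. Starting a walk with a step from $(x+y)/2$ to $x$ or $y$ shows that
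$$u\Big(\frac{x+y}2\Big)\ge\frac{u(x)+u(y)}2+\Big\|\frac{x-y}2\Big\|^r\quad\text{for all }x,y\in\ball.$$
In particular $u\le u(0)$. The function $\varphi=u(0)-u+2\|\cdot\|$ is bounded and midpoint convex. It is thus convex on the interior of $\ball$ and Lipschitz on $\frac34\ball$, with a constant $\Lambda\ge1$ say. The set $\{\varphi\le1\}$ is a closed symmetric convex neighborhood of $0$ contained in $\frac12\ball$, so it is the unit ball of an equivalent norm $|\cdot|$. Let $|x|,|y|\le1$, $w=(x+y)/2$ and $t=\|(x-y)/2\|^r\le1/4$. Then $\varphi(w)\le1-t$, whence $\varphi((1+t/\Lambda)w)\le1$ and $|w|\le1-t/(2\Lambda)$. Therefore $|\cdot|$ is $r$-convex.

\medskip
We have shown that $q(X)\le1/\beta$ for every $\beta\in(0,\gamma)$. Hence $\gamma\le1/q(X)$, as required.
\end{proof}

\begin{rem}\label{rem:index}~
\begin{enumerate}
\item Conversely, $e_n=O(n^{-1/r})$ if $X$ has an equivalent $r$-convex norm; see Corollary~\ref{cor:first}. Thus the convexity index is characterized by
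$$\frac1{q(X)}=\lim_{n\to\infty}\frac{\log(1/e_n(X))}{\log n}.$$
\item The use of submultiplicativity is modelled on~\cite{P75,MP}, and the blocking in Step~2 has a counterpart in the theory of the Szlenk index (see~\cite{Lan}). The link between martingales and unpredictable sequences is made in Step~3.
\end{enumerate}
\end{rem}

\section{Characterization of the optimal linear rate}\label{sec:rate}

We can now state the main result. We put $Q_0=4\cdot10^8$ and make no attempt to optimize the constants.

\begin{theorem}\label{th:main}
Let $X$ be an infinite dimensional Banach space with $q=q(X)$, and let $Q\ge Q_0$ and $0<\alpha\le1/Q$. The following assertions hold.
\begin{enumerate}
\item $N_X(Q,\alpha)\ge c\,Q^{q/(q+2)}\log(1/\alpha)$, where $c>0$ is an absolute constant.
\item If $X$ has an equivalent $r$-convex norm, then $N_X(Q,\alpha)\le C\,Q^{r/(r+2)}\log(1/\alpha)$, where $C$ depends only on $X$ and $r$.
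\item The proximal point algorithm gives $N_X(Q,\alpha)\le C\,Q\log(1/\alpha)$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

We prove the lower bound for methods which are given much more information. Let
$$\cO_f(x)=\big\{(y,f(y),y^*)\ \big|\ y^*\in\partial f(y),\ \lambda\|x-y\|\le2\|y^*\|\big\}.$$
This set contains all the proximal triples at $x$, all the subgradients at $x$ itself, and the results of all exact proximal steps from $x$ with parameter at least $\lambda/2$. An \emph{$(N,M)$-method} works in $N$ rounds. In each round it chooses at most $M$ points, as a function of the earlier answers, and receives the whole set $\cO_f(x)$ for each of them. It then outputs a point. A \emph{randomized} method is one drawn at random, independently of $f$.

\begin{proposition}\label{prop:lower}
Let $Q=\lambda\kappa\ge Q_0$ and $n=\lfloor(Q/Q_0)^{q/(q+2)}\rfloor$. For all $N\ge0$, $M\ge1$ and every randomized $(N,M)$-method, there is a continuous function $f\in\cF(\kappa,R)$ with a unique minimizer such that, with probability at least $3/4$, the output $x$ satisfies
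\begin{equation}\label{lower}
f(x)-\min f>4^{-N/n}R^2/\kappa.
\end{equation}
\end{proposition}

The proof follows the classical plan of a maximum of staggered affine functions which are revealed one at a time~\cite{NY}, in the randomized form of~\cite{Nem,WS,DG}. We need to repeat it on all scales and to enforce quadratic growth without disclosing the minimizer.

\begin{proof}
We construct a probability distribution on finitely many functions such that every deterministic method satisfies~\eqref{lower} with probability at least $3/4$. The assertion then follows by averaging.

By scaling we may assume that $\kappa=10^6$ and $R=2$. Choose $K$ with $T:=Kn\ge N+1$, and set
$$\eps=\tfrac12n^{-1/q},\qquad\eta=\frac1{10n},\qquad\rho_k=2^{-k}\ \ (k\in\Z),\qquad b_t=2^{-t/n}\ \ (1\le t\le T).$$
The choice of $n$ gives $\lambda\eps^2\ge100n$. For $0\le k<K$, the indices $kn<t\le(k+1)n$ form \emph{stage} $k$; they satisfy $\rho_k/2\le b_t\le2^{-1/n}\rho_k$. Fix $\delta>0$ with
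\begin{equation}\label{delta}
\delta\le\eta\eps b_T/2000\qquad\text{and}\qquad(TK+MT^2)\delta\le1/4.
\end{equation}

By Theorem~\ref{th:index} there is a $\delta^2$-unpredictable sequence of length $n$ with margin greater than $\eps$. Let $g_1,\dots,g_T$ be the concatenation of $K$ independent copies of it, one for each stage. By~\eqref{witness} there is $z_k\in\ball$, a function of the $k$th copy, with $\la g_t,z_k\ra\ge\eps$ for all $t$ in stage $k$. Suppose that $\xi\in X$ is a function of $g_1,\dots,g_{t-1}$ and of the copies not containing $g_t$. Conditioning on those copies and using Markov's inequality, we get
\begin{equation}\label{markov}
\Prob\big(|\la g_t,\xi\ra|>\delta\|\xi\|\big)\le\delta.
\end{equation}
In particular, the event
$$\Omega_0=\{|\la g_t,z_j\ra|\le\delta\text{ whenever $t$ is not in stage }j\}$$
has probability at least $1-TK\delta$.

\medskip\noindent{\bf The function.}
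For $k\in\Z$ put $u_k=\sum_{0\le j<\min\{k,K\}}\rho_jz_j$, an empty sum being $0$, and let $\bx=u_K$. Then $\|\bx\|\le2$ and $\|\bx-u_k\|\le2\rho_k$ for all $k$. Let $\omega_k(a)=a$ for $0\le a\le\rho_k$ and $\omega_k(a)=(2\rho_ka-\rho_k^2)^{1/2}$ for $a\ge\rho_k$. This function is increasing and $1$-Lipschitz, its square is convex, and $\omega_k(a)\le\min\{a,\sqrt{2\rho_ka}\}$. Define
\begin{gather*}
p_t(y)=\big(b_t-\la g_t,y\ra/\eps\big)_+,\qquad w_k(y)=\tfrac1{100}\,\omega_k\big((\|y-u_k\|-2\rho_k)_+\big),\\
h=\max\Big\{\max_{1\le t\le T}p_t,\ \sup_{k\in\Z}w_k\Big\},\qquad f=h^2.
\end{gather*}
All the $p_t$ and $w_k$ are nonnegative and $(1/\eps)$-Lipschitz, and their squares are convex. Moreover,
\begin{equation}\label{wupper}
100\,w_k(y)\le\min\big\{\|y-\bx\|,\ (2\rho_k\|y-\bx\|)^{1/2}\big\}.
\end{equation}
So $h$ is finite and $(1/\eps)$-Lipschitz, and $f$ is convex and continuous.

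For $y\ne\bx$ let $j$ be the integer with $\|y-\bx\|/10<\rho_j\le\|y-\bx\|/5$. Then $\|y-u_j\|-2\rho_j\ge\|y-\bx\|-4\rho_j\ge\rho_j$, and hence
\begin{equation}\label{wlower}
w_j(y)\ge\rho_j/100\ge\|y-\bx\|/1000.
\end{equation}
On $\Omega_0$ we have $\la g_t,\bx\ra\ge\eps\rho_k-2\delta\ge\eps b_t$ for $t$ in stage $k$, because $\rho_k-b_t\ge b_T/(2n)$. With~\eqref{wupper}, this gives $f(\bx)=0$. By~\eqref{wlower}, every $y^*\in\partial f(y)$ then satisfies
$$10^{-6}\|y-\bx\|^2\le f(y)\le\|y^*\|\,\|y-\bx\|.$$
Thus, on $\Omega_0$, $f\in\cF(10^6,2)$ and $S_f=\{\bx\}$. Our distribution is the law of $f$ conditioned on $\Omega_0$.

\medskip\noindent{\bf A simulated run.}
For $s$ in stage $k$ let
$$h_s=\max\Big\{\max_{t\le s}p_t,\ \sup_{j\le k}w_j\Big\},\qquad f_s=h_s^2.$$
These functions depend only on $g_1,\dots,g_s$. If $\|y-\bx\|\ge5\rho_k$, the index $j$ in~\eqref{wlower} is at most $k$. Consequently,
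\begin{equation}\label{known}
\|y-\bx\|\le\max\{5\rho_k,\,1000\,h_s(y)\}\quad\text{for all }y\in X.
\end{equation}
Fix a deterministic method, extended arbitrarily to the histories on which it is undefined. Run it, answering each query $x$ of round $s$ by $\cO_{f_s}(x)$. Let $X_s$ be the set of queries of round $s\le N$, and let $X_{N+1}$ consist of the output. Then $X_s$ depends only on $g_1,\dots,g_{s-1}$. By~\eqref{markov} and~\eqref{delta}, with probability at least $3/4$ the event $\Omega_0$ occurs and
\begin{equation}\label{hidden}
|\la g_t,x\ra|\le\delta\|x\|\quad\text{whenever }x\in X_s,\ s\le N+1\text{ and }s\le t\le T.
\end{equation}
The same is then true conditionally on $\Omega_0$. We fix such an outcome.

\medskip\noindent{\bf The simulated run is the true run.}
Let $s\le N+1$ be in stage $k$ and let $x\in X_s$. Let $F$ be either $f$ or $f_s$, take $(y,F(y),y^*)\in\cO_F(x)$, and put $H=\sqrt{F(y)}\ge h_s(y)$. We claim that $f=f_s$ near $y$.

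As $\sqrt F$ is $(1/\eps)$-Lipschitz, $\|y^*\|\le2H/\eps$, and therefore
$$\|x-y\|\le\frac{4H}{\lambda\eps}\le\tfrac25\eta\eps H.$$
By~\eqref{known}, $\|x\|\le\|x-y\|+\|y-\bx\|+2\le7+1001H$. Using~\eqref{hidden} and~\eqref{delta}, we obtain for all $t\ge s$
$$|\la g_t,y\ra|/\eps\le\tfrac25\eta H+\delta(7+1001H)/\eps\le\eta(H+b_t).$$
For $t=s$ this gives $H\ge p_s(y)\ge b_s-\eta(H+b_s)$, that is,
\begin{equation}\label{Hlower}
b_s\le\frac{1+\eta}{1-\eta}\,H\le2H.
\end{equation}
For $t>s$ we have $b_t\le2^{-1/n}b_s$, and so
$$p_t(y)\le(1+\eta)b_t+\eta H\le\Big(2^{-1/n}\frac{(1+\eta)^2}{1-\eta}+\eta\Big)H\le\big(e^{-1/(3n)}+\eta\big)H\le\Big(1-\frac1{15n}\Big)H.$$
Next, \eqref{Hlower} gives $\rho_k\le4H$, and then $\|y-\bx\|\le1000H$ by~\eqref{known}. For $j>k$ it follows from~\eqref{wupper} that
$$w_j(y)\le\tfrac1{100}(\rho_k\|y-\bx\|)^{1/2}\le\tfrac1{100}\sqrt{4000}\,H\le\tfrac23H.$$

Let $\tilde h$ be the supremum of the terms which occur in $h$ but not in $h_s$. Since $H>0$, we have shown that $\tilde h(y)<H$. As $h=\max\{h_s,\tilde h\}$, this forces $h_s(y)=H$ for either choice of $F$. Both $h_s$ and $\tilde h$ are Lipschitz, so $h=h_s$ near $y$, and the claim is proved.

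It follows that $f(y)=f_s(y)$ and $\partial f(y)=\partial f_s(y)$. Taking $F=f$ and then $F=f_s$, we conclude that $\cO_f(x)=\cO_{f_s}(x)$. By induction on $s$, the method applied to $f$ makes the same queries as in the simulated run, and has the same output $x\in X_{N+1}$. Finally, apply~\eqref{Hlower} with $s=N+1$, $F=f$ and $y=x$; this is allowed because $\partial f(x)\ne\emptyset$. We get
$$f(x)-\min f\ge\tfrac14b_{N+1}^2\ge\tfrac1{16}\,4^{-N/n}>4^{-N/n}R^2/\kappa,$$
which is~\eqref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
{\bf (i).} A proximal method with $N$ steps can be simulated by an $(N,1)$-method, which selects a proximal triple from each set it receives. By Proposition~\ref{prop:lower}, accuracy $\alpha$ requires $4^{-N/n}<\alpha$. It remains to note that $n\ge Q^{q/(q+2)}/(2Q_0)$.

\medskip\noindent{\bf (ii).} We combine the acceleration of~\cite{Gul} with a uniformly convex regularizer and with restarts, as in~\cite{NN,CGM}. The space $X$ is reflexive, and the $r$th power of an $r$-convex norm is a uniformly convex function of power type $r$~\cite[Th.~2.3]{BGHV}. A multiple of it is therefore a continuous convex function $\psi$ such that, for some $D>0$ and all $z,z'\in X$,
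\begin{equation}\label{psi}
0\le\psi(z)\le D\|z\|^r,\qquad\psi\Big(\frac{z+z'}2\Big)\le\frac{\psi(z)+\psi(z')}2-\frac12\|z-z'\|^r.
\end{equation}
Fix $m\ge1$ and put $\tau=Rm^{-1/r}$, $\sigma=\lambda\tau^{2-r}$ and $A_k=k(k+1)/2$. Start with $\Phi_0=\sigma\psi$ and $y_0=z_0=0$. For $k=1,\dots,m$, request a proximal triple $(y_k,f(y_k),y_k^*)$ at
\begin{equation}\label{query}
x_k=(A_{k-1}y_{k-1}+kz_{k-1})/A_k.
\end{equation}
Set $l_k=f(y_k)+\la y_k^*,\cdot-y_k\ra$ and $\Phi_k=\Phi_{k-1}+kl_k$, and let $z_k$ be the minimizer of $\Phi_k$.

Write $s_k=\|z_k-z_{k-1}\|$, $\Delta_0=0$ and $\Delta_k=A_kf(y_k)-\Phi_k(z_k)$. By~\eqref{psi} and the minimality of $z_{k-1}$, we have $\Phi_{k-1}(z_k)\ge\Phi_{k-1}(z_{k-1})+\sigma s_k^r$. Since $l_k\le f$,
\begin{equation}\label{estimate}
\Delta_k-\Delta_{k-1}\le A_kf(y_k)-A_{k-1}l_k(y_{k-1})-kl_k(z_k)-\sigma s_k^r.
\end{equation}
By~\eqref{query} and~\eqref{triple}, the right-hand side equals
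\begin{align*}
-A_k\la y_k^*,x_k-y_k\ra-k\la y_k^*,z_k-z_{k-1}\ra-\sigma s_k^r
&\le-\frac{A_k}{2\lambda}\|y_k^*\|^2+k\|y_k^*\|s_k-\sigma s_k^r\\
&\le\lambda s_k^2-\sigma s_k^r\le\lambda\tau^2,
\end{align*}
where the last inequality is seen by considering $s_k\le\tau$ and $s_k\ge\tau$ separately. Evaluating $\Phi_m$ at a minimizer of $f$ of norm at most $R$ gives $\Phi_m(z_m)\le\sigma DR^r+A_m\min f$. Hence
$$f(y_m)-\min f\le\frac{m\lambda\tau^2+\sigma DR^r}{A_m}\le\frac{2(D+1)\lambda R^2}{m^{1+2/r}}.$$
For $m=\lceil(32(D+1)Q)^{r/(r+2)}\rceil$ this is at most $R^2/(16\kappa)$, and the growth condition~\eqref{growth} yields $d(y_m,S_f)\le R/2$. We can therefore start again, with the origin moved to $y_m$ and with $R/2$ in place of $R$. After $j$ runs the error is at most $4^{-j}R^2/\kappa$, which proves (ii).

\medskip\noindent{\bf (iii).} Let $y_0=0$, let $(y_k,f(y_k),y_k^*)$ be a proximal triple at $y_{k-1}$, and put $\delta_k=f(y_k)-\min f$. The subgradient inequality and~\eqref{triple} give
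$$\delta_1\le R\|y_1^*\|-\frac{\|y_1^*\|^2}{2\lambda}\le\frac{\lambda R^2}2,\qquad\delta_{k-1}-\delta_k\ge\frac{\|y_k^*\|^2}{2\lambda}\quad(k\ge2).$$
By~\eqref{subreg}, $\delta_k\le\|y_k^*\|\,d(y_k,S_f)\le\kappa\|y_k^*\|^2$. Consequently,
$$\delta_k\le\frac Q2\Big(1+\frac1{2Q}\Big)^{1-k}\,\frac{R^2}\kappa,$$
and (iii) follows because $Q\le1/\alpha$.
\end{proof}

\begin{rem}~
\begin{enumerate}
\item The functions in Proposition~\ref{prop:lower} have a unique minimizer, so their subdifferentials are strongly subregular there. Thus Theorem~\ref{th:main} is unchanged if metric subregularity is replaced by strong subregularity.
\item The proof of assertion~(ii) uses~\eqref{growth} only on the set where $f-\min f\le R^2/(16\kappa)$.
\item If $q(X)$ is finite but $X$ has no equivalent $q(X)$-convex norm, our bounds differ by a factor $Q^{o(1)}$, which we do not determine. As usual in oracle complexity, only the evaluations involving $f$ are counted; the minimization of $\Phi_k$ is not.
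\end{enumerate}
\end{rem}

\section{Consequences}\label{sec:cons}

We first return to the proximal point algorithm, and then apply Theorem~\ref{th:index} to the two classical problems of first-order convex minimization.

\subsection{The proximal point algorithm}

The number of proximal steps needed, in the long run, to divide the error by $e$ is
$$T_X(Q)=\limsup_{\alpha\downarrow0}\frac{N_X(Q,\alpha)}{\log(1/\alpha)}.$$
For the proximal point algorithm itself, the corresponding worst-case number is of order $Q$ in every space. The upper bound is Theorem~\ref{th:main}(iii). For the lower bound take $f=\|\cdot-\bx\|^2/(2\kappa)$, for which $\bx+\frac Q{Q+1}(x-\bx)$ is an exact proximal step from $x$.

\begin{corollary}\label{cor:ppa}
For every infinite dimensional Banach space $X$,
$$\lim_{Q\to\infty}\frac{\log T_X(Q)}{\log Q}=\frac{q(X)}{q(X)+2}.$$
If $X$ is superreflexive, the rate of the proximal point algorithm can thus be improved by a power of $Q$. Otherwise it is optimal up to an absolute constant.
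\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:main}(i) with (ii), letting $r\downarrow q(X)$, if $q(X)<\infty$, and with (iii) if $q(X)=\infty$.
\end{proof}

For example, $T_X(Q)$ is of order $Q^{1/2}$ in $L_p[0,1]$ for $1<p\le2$, of order $Q^{p/(p+2)}$ for $2\le p<\infty$, and of order $Q$ in $L_1[0,1]$ and $C[0,1]$. The corollary can also be read as a renorming theorem: if proximal methods of any kind achieve $T_X(Q)=O(Q^{r/(r+2)})$, then $X$ has an equivalent $r'$-convex norm for every $r'>r$.

\subsection{Lipschitz and smooth convex minimization}

Consider the minimization over $\ball$ of a convex function $f:X\to\R$. A method queries $N$ points of $\ball$ in turn, learns the germ of $f$ at each of them (in particular its value and subgradients), and outputs $x\in\ball$. Let $E_{\rm Lip}(N)$ be the infimum, over all randomized methods, of the worst expected error $\E f(x)-\inf_\ball f$ among $1$-Lipschitz convex functions. Define $E_{\rm sm}(N)$ in the same way for the convex functions with $1$-Lipschitz derivative.

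\begin{corollary}\label{cor:first}
Let $X$ be an infinite dimensional Banach space with $q=q(X)$, let $N\ge1$ and put $n=N+1$. Then
\begin{equation}\label{firstlower}
E_{\rm Lip}(N)\ge e_n(X)\ge n^{-1/q},\qquad E_{\rm sm}(N)\ge\frac{n^{-1-2/q}}{44\log(en)}.
\end{equation}
If $X$ has an equivalent $r$-convex norm, then $E_{\rm Lip}(N)\le CN^{-1/r}$ and $E_{\rm sm}(N)\le CN^{-1-2/r}$, with $C$ independent of $N$. In particular,
$$E_{\rm Lip}(N)=N^{-1/q+o(1)}\qquad\text{and}\qquad E_{\rm sm}(N)=N^{-1-2/q+o(1)}.$$
\end{corollary}

\begin{proof}
For the lower bounds we use a local smoothing of the maximum, an idea taken from~\cite{GN}. Let $\nu>0$, $w=1+1/\log(en)$, and
$$\Psi(u)=\max_{\theta\in\Sigma_n}\Big(\sum_i\theta_iu_i-\frac\nu w\sum_i\theta_i^w\Big),\qquad u\in\R^n.$$
Then $\Psi$ is convex and $1$-Lipschitz for the $\ell_\infty$ norm, and $\max_iu_i-\nu\le\Psi(u)\le\max_iu_i$. For $\theta$ in the relative interior of $\Sigma_n$ and $v\in\R^n$, the Cauchy--Schwarz inequality gives
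$$\|v\|_1^2\le\sum_i\theta_i^{2-w}\sum_i\theta_i^{w-2}v_i^2\le n^{w-1}\sum_i\theta_i^{w-2}v_i^2\le e\sum_i\theta_i^{w-2}v_i^2.$$
So the penalty term is strongly convex for the $\ell_1$ norm with modulus $\nu(w-1)/e$, and $\nabla\Psi$ is Lipschitz from $\ell_\infty^n$ to $\ell_1^n$ with constant $L=e\log(en)/\nu$. Also, if $u_t<u_s-\nu$, the maximizing $\theta$ has $\theta_t=0$, since otherwise moving a little mass from $t$ to $s$ would increase the objective.

Let $0<\eps<e_n(X)$ and take a $\delta$-unpredictable sequence $(g_1,\dots,g_n)$ with margin greater than $\eps$. Put $u_i(x)=-\la g_i,x\ra-2i\nu$ and $f(x)=\Psi(u(x))$. This function is convex and $1$-Lipschitz, its derivative is $L$-Lipschitz, and $\inf_\ball f\le-\eps$ by~\eqref{witness}. Define $f_s$ in the same way, with the maximum restricted to the vectors $\theta$ supported in $\{1,\dots,s\}$.

Run a deterministic method, answering its $s$th query $x_s$ by the germ of $f_s$, and let $x_n$ be the output. Then $x_s$ depends only on $g_1,\dots,g_{s-1}$. With probability at least $1-4n^2\delta/\nu$, we therefore have $|\la g_t,x_s\ra|\le\nu/4$ for all $s\le t\le n$. On this event $u_t<u_s-\nu$ near $x_s$ for all $t>s$, so $f=f_s$ near $x_s$ and the run is the true run on $f$. Moreover $f(x_n)\ge u_n(x_n)-\nu\ge-4n\nu$, so the error is at least $\eps-4n\nu$. Averaging and letting $\delta\downarrow0$, we see that the worst expected error of any randomized method is also at least $\eps-4n\nu$.

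Letting $\nu\downarrow0$ gives $E_{\rm Lip}(N)\ge\eps$. Taking $\nu=\eps/(8n)$ and dividing $f$ by $L$ gives $E_{\rm sm}(N)\ge\eps^2/(16en\log(en))$. Now~\eqref{firstlower} follows from Theorem~\ref{th:index}.

The upper bounds are classical~\cite{NY,NN,AGJ}, and can be read off from the proof of Theorem~\ref{th:main}(ii). Take $m=N$ and $\tau=N^{-1/r}$, minimize $\Phi_k$ over $\ball$, and use
$$l_k=f(x_k)+\la x_k^*,\cdot-x_k\ra\ \text{ with }x_k^*\in\partial f(x_k),\qquad y_k=(A_{k-1}y_{k-1}+kz_k)/A_k.$$
The right-hand side of~\eqref{estimate} becomes $A_k(f(y_k)-l_k(y_k))-\sigma s_k^r$, and $\|y_k-x_k\|=ks_k/A_k$. In the Lipschitz case it is at most $2Ns_k-\sigma s_k^r\le2N\tau$ if $\sigma=2N\tau^{1-r}$, and the error at $y_N$ is at most $4(D+1)N^{-1/r}$. In the smooth case it is at most $s_k^2-\sigma s_k^r\le\tau^2$ if $\sigma=\tau^{2-r}$, and the error is at most $2(D+1)N^{-1-2/r}$.

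This proves the last assertion when $q<\infty$. In any space $E_{\rm Lip}(N)\le1$, by choosing the output $0$. Finally, in the smooth case we may take $\sigma=0$ and let $z_k$ minimize $\Phi_k$ over $\ball$ to within $1$. Then $\Delta_k-\Delta_{k-1}\le s_k^2+1\le5$, so $E_{\rm sm}(N)\le(5N+1)/A_N\le10/N$. This covers $q=\infty$.
\end{proof}

\begin{rem}
Corollary~\ref{cor:first} shows that, as far as exponents are concerned, methods based on a uniformly convex regularizer are optimal in every infinite dimensional superreflexive space. This extends the universality theorem of~\cite{SST} from online optimization to the minimization of a single function, when the feasible set is the unit ball of the norm in which regularity is measured. We do not know whether the logarithm in~\eqref{firstlower} can always be removed.
\end{rem}

\end{document}
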